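# ALMOST POLYNOMIAL PIVOT PATHS FOR LINEAR PROGRAMMING WHEN A FIXED FRACTION OF THE CONSTRAINTS MAY BE VIOLATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of quasi-strongly sub-feasible directions control only the number of violated constraints. We show that a small tolerance in this number gives pivot paths asymptotically much shorter than those guaranteed by the Kalai–Kleitman bound. Take a solvable linear program with $n\ge2$ variables and $m$ inequality constraints, a feasible basis, and $0<\varepsilon\le1$. Then there is a pivot path to an optimal basis along which the objective never increases and no basis violates more than $\varepsilon(m-n)$ constraints. For fixed $\varepsilon$ its length is $n^{O(\log\log n)}$, independently of $m$. The main tool is a dimension-free Kalai–Kleitman theorem: if $\lceil\varepsilon m\rceil$ indices may be exchanged at a time, then the optimum is reached through feasible bases in a number of steps that depends only on $\varepsilon$. A version of the first result, without monotonicity of the objective, holds from an arbitrary initial basis. These are existence theorems, and no efficient pivot rule is claimed.

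## 1. Introduction

We study the linear problem with inequality constraints

$$\text{(LIO)}\qquad \min\ f_0(x):=c^Tx\quad\text{s.t.}\quad f_i(x):=a_i^Tx-b_i\le0,\quad i\in I:=\{1,\dots,m\},$$

where $x\in\mathbb R^n$, $n\ge2$, the vectors $a_i$ span $\mathbb R^n$, and an optimal solution exists. Write

$$I^+(x):=\{i\in I:f_i(x)>0\},\qquad I^-(x):=I\setminus I^+(x).$$

A *basis* is a set $B\subseteq I$ of $n$ indices whose vectors $a_i$ are linearly independent. Its point $x(B)$ solves $f_i(x)=0$, $i\in B$. The basis is *feasible* if $I^+(x(B))=\emptyset$. It is *optimal* if, in addition, $-c$ is a nonnegative combination of the $a_i$, $i\in B$. A *pivot path* is a sequence of bases, each obtained from the previous one by exchanging one index. Any basis violates at most $m-n$ constraints.

Strongly sub-feasible methods [9] start from an arbitrary point and maintain $I^-(x^t)\subseteq I^-(x^{t+1})$. The line search of Guo, Shan and Yan [7], which builds on [10], requires only

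$$|I^-(x^{t+1})|\ge|I^-(x^t)|. \tag{1}$$

Their algorithm combines (1) with a working set that discards most constraints, and it becomes feasible after finitely many iterations. It is natural to ask how many steps a rule such as (1) makes necessary.

For pivot paths this question is already difficult in the linear case. From a feasible basis, rule (1) forces the path onto the edges of the feasible polyhedron. A polynomial bound would therefore prove the polynomial Hirsch conjecture. Santos [16] disproved the original Hirsch bound $m-n$. Larman [13] gave a bound of order $2^nm$. Kalai and Kleitman [12] proved the bound $m^{O(\log n)}$, and Kalai [11] proved it for paths that are monotone in the objective. The refinements of Todd [18] and Sukegawa [17] have the same quasi-polynomial order.

Short paths are known for some relaxations. Fukuda and Terlaky [6] found admissible pivot sequences of linear length, but with no control of the number of violated constraints. Circuit walks [3, 15] remain feasible but need not pass through bases. Matoušek [14] moves among bases with few violated constraints, but each move solves a whole linear program. Strongly polynomial algorithms for linear programming have recently been announced, see [1]; a bound on arithmetic operations does not by itself give a nearly feasible pivot path.

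If a fixed fraction of the constraints may be violated, one can replace the system by an $\varepsilon$-net [8] and apply [11]. This gives $n^{O(\log n)}$ pivots, and we know of no better earlier bound for this relaxation.

In this paper, rule (1) is given a tolerance of $\varepsilon(m-n)$ constraints, where $0<\varepsilon\le1$. The results are as follows.

- From every feasible basis there is a pivot path to an optimal basis on which $f_0$ never increases and at most $\varepsilon(m-n)$ constraints are violated at each basis. Its length is at most
$$\Lambda(n,\varepsilon):=n^{45\lceil\log_2(8\varepsilon^{-1}\log_2n)\rceil}. \tag{2}$$
For fixed $\varepsilon$ the exponent thus drops from $O(\log n)$ to $O(\log\log n)$ (Theorem 4.4).
- If $\lceil\varepsilon m\rceil$ indices may be exchanged at a time, then $(2/\varepsilon)^{O(\log(2/\varepsilon))}$ monotone steps through *feasible* bases lead from any feasible basis to an optimal one, for all $n$ and $m$ (Theorem 4.3).
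- From an arbitrary basis, and for fixed $\varepsilon$, an optimal basis is reached in $n^{O(\log\log n)}$ pivots so that at most $\varepsilon(m-n)$ satisfied constraints are lost between any two iterates. Here $f_0$ need not be monotone (Theorem 5.2).

We do not obtain a polynomial bound. Also, one step of the construction is an exhaustive search, so only the length of the path is bounded, and not the work needed to find it.

Section 2 describes the construction. Section 3 proves that it reaches the optimum and controls the violations, and Section 4 counts its steps. Section 5 treats arbitrary initial bases and the limits of the relaxation. Section 6 concludes.

## 2. Description of algorithm

Fix a feasible basis $B^0$ and $\varepsilon\in(0,1]$. The following assumption is in force until it is removed in Lemma 4.2.

**Assumption 1.** At each $x\in\mathbb R^n$, the vectors $a_i$ with $f_i(x)=0$ are linearly independent. Different bases $B$ have different values $f_0(x(B))$.

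Let $B^*$ be the optimal basis, which is now unique. For $S\subseteq R\subseteq I$ put

$$\Theta(R,S):=\{x:\ f_i(x)\le0\ (i\in R),\ \ f_i(x)=0\ (i\in S)\}.$$

A basis $B$ is *$R$-feasible* if $B\subseteq R\subseteq I^-(x(B))$. The vertices of $\Theta(R,S)$ are the points of the $R$-feasible bases containing $S$. If such a basis exists and $f_0$ is bounded below on $\Theta(R,S)$, let $\operatorname{opt}(R,S)$ be the one with the least objective value.

A *$k$-step* from an $R$-feasible basis $B$ is a move to $\operatorname{opt}(R,S')$, where $S'\subseteq B$ and $|B\setminus S'|\le k$. It exchanges at most $k$ indices and does not increase $f_0$. The step *keeps $S$* if $S\subseteq S'$. A sequence of consecutive $k$-steps is called a *chain*.

**Lemma 2.1.** *Suppose that $W=\operatorname{opt}(R,S)$ is defined. Then*

*(i) $x(W)$ minimizes $f_0$ on $\Theta(R,S)$, and also on the larger set $\Theta(W,S)$;*

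*(ii) from every other $R$-feasible basis $B\supseteq S$ there is a $1$-step that keeps $S$ and strictly decreases $f_0$.*

*Proof.* (i) The polyhedron $\Theta(R,S)$ has a vertex, so the minimum is attained at a vertex. By Assumption 1, the two convex sets coincide near $x(W)$.

(ii) The vertex $x(B)$ is nondegenerate and not optimal. Hence $f_0$ strictly decreases along an edge $\Theta(R,B\setminus\{i\})$ with $i\in B\setminus S$. This edge is bounded because $f_0$ is bounded below. Its other end is the point of $\operatorname{opt}(R,B\setminus\{i\})$. ∎

The first algorithm builds a chain for a fixed working set $R$. It is given a set $F$ of candidate constraints, and it may stop early at a basis that contains many indices from outside $F$.

**Algorithm 1.** $\operatorname{Chain}(j,S,B,F)$

*Parameters:* a set $R\subseteq I$, integers $k,L\ge1$, and

$$\gamma:=\frac{k}{2L},\qquad s_j:=2^{j-1}k,\qquad e_j:=\frac k2-j\gamma,\qquad r_j:=2^{j-1}L,\qquad h_j:=\frac{\gamma}{r_j}.$$

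Note that $e_L=0$ and that

$$s_j-s_{j-1}=s_{j-1}=r_j\gamma=r_j^2h_j\qquad(1\le j\le L). \tag{3}$$

*Data:* a level $j\in\{0,\dots,L\}$, an $R$-feasible basis $B$, a set $S\subseteq B$ with $f_0$ bounded below on $\Theta(R,S)$, and a set $F\subseteq R\setminus S$ with $|F|\le s_j$.

An $R$-feasible basis $W\supseteq S$ is *terminal* for this call if

$$W=\operatorname{opt}(R,S)\qquad\text{or}\qquad|W\setminus(S\cup F)|>e_j. \tag{4}$$

**Step 1.** If $B$ is terminal, return the empty chain. Otherwise, if $j=0$, return the single step from $B$ to $\operatorname{opt}(R,S)$. Otherwise, if $|F|\le s_{j-1}$, return $\operatorname{Chain}(j-1,S,B,F)$.

**Step 2.** Set $A:=\emptyset$. For $i=1,2,\dots$, as long as $|A|<s_{j-1}$, do the following. Compute $\mathcal C_i:=\operatorname{Chain}(j-1,S,B,A)$, and let $B_i$ be its last basis. If $B_i$ is terminal for the present call, return $\mathcal C_i$. Otherwise set $A_i:=B_i\cap(F\setminus A)$ and $A:=A\cup A_i$.

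**Step 3.** Call an $R$-feasible basis $W\supseteq S$ *linked* if $|W\cap A_i|>h_j$ for some $i$. Choose the linked basis $W$ with the least objective value, together with such an $i$. Set $H:=W\cap A_i$.

**Step 4.** Follow $\mathcal C_i$ by $\operatorname{Chain}(j,S\cup H,B_i,F\setminus H)$. If the last basis is terminal for the present call, return this chain.

**Step 5.** Otherwise the last basis is $W$. Append a strictly decreasing $1$-step that keeps $S$, ending at $W'$. Then append $\operatorname{Chain}(j-1,S,W',F\setminus A)$ and return the result.

The second algorithm refines a chain into single pivots, choosing a new working set in each face that it enters. Its parameters are

$$\ell:=\lceil\log_2(8\varepsilon^{-1}\log_2n)\rceil,\qquad q:=2^\ell,\qquad\delta:=2^{1-\ell},\qquad J:=\Big\lceil\frac{\log_2n}{\ell}\Big\rceil,$$

$$p:=\ell+\lceil\log_2\ell\rceil+1,\qquad L:=p+\ell+1. \tag{5}$$

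Since $\ell\ge3$, we have $p\le2\ell$ and $J\le\log_2n$. Also $n\le q^J$. Put

$$I_0:=I\setminus(B^0\cap B^*),\qquad w:=|I_0|.$$

Since $|B^0\cap B^*|\ge2n-m$, we have $w\le2(m-n)$.

A triple $(S,B,B')$ is called *admissible* if

- $B$ and $B'$ are $(B\cup B')$-feasible bases;
- $B^0\cap B^*\subseteq S\subseteq B\cap B'$;
- $x(B')$ minimizes $f_0$ on $\Theta(B',S)$.

In particular, $(B^0\cap B^*,B^0,B^*)$ is admissible.

**Lemma 2.2.** *Let $(S,B,B')$ be admissible with $B\ne B'$. Put $d:=n-|S|$ and $G:=I^-(x(B))\cap I^-(x(B'))$. There is a set $R$ with $B\cup B'\subseteq R\subseteq G$ and $|R\setminus S|\le2^pd$ such that every $R$-feasible basis $W\supseteq S$ satisfies*

$$|I^+(x(W))\cap G|\le\delta w. \tag{6}$$

*Proof.* Draw $(2^p-2)d$ indices independently and uniformly from $I_0$. Let $R$ consist of $B\cup B'$ and those draws that lie in $G$. Form a list of the at most $2d$ elements of $(B\cup B')\setminus S$, followed by all the draws. This list has at most $2^pd$ entries and contains $R\setminus S$.

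Call a choice of $d$ positions in the list *bad* if the following hold:

- their entries form, together with $S$, a basis $W$ for which (6) fails;
- no draw in another position belongs to $I^+(x(W))\cap G$.

If an $R$-feasible basis containing $S$ fails (6), then some choice is bad.

Fix a choice and condition on its entries, which determine $W$. The set $I^+(x(W))$ is disjoint from $S$, so it lies in $I_0$. At least $(2^p-3)d$ independent draws remain. Hence the choice is bad with probability at most $(1-\delta)^{(2^p-3)d}$.

There are at most $\binom{2^pd}{d}\le(e2^p)^d$ choices. Therefore some choice is bad with probability at most

$$\exp\big(d\,[\,1+p\ln2-\delta(2^p-3)\,]\big).$$

This is less than one, because $\delta(2^p-3)\ge4\ell-\tfrac34>1+2\ell\ge1+p$. So some outcome gives the required set $R$. ∎

**Algorithm 2.** $\operatorname{Path}(j,S,B,B')$

*Data:* an integer $j\ge0$ and an admissible triple $(S,B,B')$ with $n-|S|\le q^j$.

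**Step 1.** If $B=B'$, return the empty path. Otherwise, if $j=0$, return the single pivot from $B$ to $B'$.

**Step 2.** Choose a working set $R$ by Lemma 2.2.

**Step 3.** With this $R$, with $k:=q^{j-1}$ and with $L$ from (5), compute $\operatorname{Chain}(L,S,B,R\setminus S)$. Write its steps as $W_t\to W_{t+1}=\operatorname{opt}(R,S_t)$, where $S_t\subseteq W_t$ and $|W_t\setminus S_t|\le k$.

**Step 4.** Return the concatenation of the paths $\operatorname{Path}(j-1,S_t,W_t,W_{t+1})$.

**Remark 1.** (i) Algorithm 1 follows the plan of Kalai [11] and Kalai and Kleitman [12]: reach half of the constraints, optimize on the best facet reached, and discard the others. See [4] for an abstract form of that argument. There, one constraint is fixed in each round. Here a whole block $H$ is fixed at once. As a result, the discarded constraints may reappear, but only a few at a time, and the decreasing thresholds $e_j$ absorb this error.

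(ii) Lemma 2.2 is a standard $\varepsilon$-net statement [8], proved by the sample compression argument [5]. Random working sets of this kind go back to Clarkson [2].

(iii) Sampling keeps the ratio of constraints to dimension small. Algorithm 1 makes the cost of reducing the dimension by the factor $q$ depend only on this ratio and on $q$. The saving comes from alternating the two.

## 3. Global convergence

We show that both algorithms terminate and that the path of Algorithm 2 has the required properties.

**Lemma 3.1.** *Algorithm 1 is well defined. It returns a chain of $k$-steps that starts at $B$, keeps $S$, and ends at a terminal basis.*

*Proof.* We use induction on $j$ and, for fixed $j$, on $n-|S|$.

*Step 1.* If $j=0$ and $B$ is not terminal, then $|B\setminus S|\le|F|+e_0\le k$. Thus the move to $\operatorname{opt}(R,S)$ is a $k$-step. If $j\ge1$ and $|F|\le s_{j-1}$, the lower call ends at a terminal basis of the present call, because $e_{j-1}>e_j$.

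*Step 2.* Each call is legitimate, since $A\subseteq F$ and $|A|<s_{j-1}$. Suppose that $B_i$ is not terminal for the present call. It is terminal for the lower call, so

$$|B_i\setminus(S\cup A)|>e_{j-1},\qquad|B_i\setminus(S\cup F)|\le e_j.$$

Subtraction gives $|A_i|>\gamma$. The sets $A_i$ are disjoint, so by (3) the loop ends after at most $r_j$ passes. If no chain is returned in this step, then $|A|\ge s_{j-1}$, and hence

$$|F\setminus A|\le s_{j-1}. \tag{7}$$

*Step 3.* The basis $B_1$ is linked, since $|A_1|>\gamma\ge h_j$. Thus $W$ exists, and $H$ is a nonempty subset of $B_i\cap F$. Every $R$-feasible basis containing $S\cup H$ is linked, and $W$ is one of these bases. Therefore

$$W=\operatorname{opt}(R,S\cup H).$$

*Step 4.* The inner call has a larger fixed set, so the induction hypothesis applies. Since $(S\cup H)\cup(F\setminus H)=S\cup F$, its last basis is either $W$ or a basis satisfying the second condition of (4).

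*Step 5.* Here $W\ne\operatorname{opt}(R,S)$, so $W'$ exists by Lemma 2.1(ii). The last call is legitimate by (7). Let $W''$ be its last basis, and suppose that $W''\ne\operatorname{opt}(R,S)$. Then

$$|W''\setminus(S\cup(F\setminus A))|>e_{j-1}.$$

The objective value of $W''$ is strictly smaller than that of $W$, so $W''$ is not linked. It follows that

$$|W''\cap A|=\sum_i|W''\cap A_i|\le r_jh_j=\gamma.$$

Hence $|W''\setminus(S\cup F)|>e_{j-1}-\gamma=e_j$, and $W''$ is terminal. ∎

When $j=L$ and $F=R\setminus S$, the second condition of (4) cannot hold. Consequently,

$$\operatorname{Chain}(L,S,B,R\setminus S)\ \text{ends at}\ \operatorname{opt}(R,S)\quad\text{whenever}\quad|R\setminus S|\le2^{L-1}k. \tag{8}$$

**Lemma 3.2.** *Algorithm 2 is well defined. It returns a pivot path from $B$ to $B'$ along which $f_0$ strictly decreases. With $G:=I^-(x(B))\cap I^-(x(B'))$, every basis $W$ on this path satisfies*

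$$|I^+(x(W))\cap G|\le2j\delta w.$$

*Proof.* We use induction on $j$, and may suppose that $B\ne B'$.

If $j=0$, then $|S|\ge n-1$, so the two bases differ in one index. Since $x(B)\in\Theta(B',S)$, admissibility and Assumption 1 give $f_0(x(B'))<f_0(x(B))$. Neither basis violates a constraint of $G$.

Let $j\ge1$. Both $B$ and $B'$ are $R$-feasible, and $\Theta(R,S)\subseteq\Theta(B',S)$. Thus $f_0$ is bounded below on $\Theta(R,S)$, and $\operatorname{opt}(R,S)=B'$. Moreover,

$$|R\setminus S|\le2^pq^j=2^{p+\ell}k=2^{L-1}k.$$

By (8), the chain of Step 3 ends at $B'$.

The bases $W_t$ and $W_{t+1}$ are $R$-feasible, and $S\subseteq S_t$. Together with Lemma 2.1(i), this shows that $(S_t,W_t,W_{t+1})$ is admissible. Also $n-|S_t|\le q^{j-1}$. The induction hypothesis therefore applies to each call in Step 4, and the concatenation is a strictly decreasing pivot path.

Let $W$ lie on the piece from $W_t$ to $W_{t+1}$. By (6), each end of this piece violates at most $\delta w$ constraints of $G$. By induction, $W$ violates at most $2(j-1)\delta w$ of the constraints that both ends satisfy. Adding the three bounds gives the assertion. ∎

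**Theorem 3.3.** *Under Assumption 1, $\operatorname{Path}(J,B^0\cap B^*,B^0,B^*)$ is a pivot path from $B^0$ to $B^*$ along which $f_0$ strictly decreases. Each of its bases violates at most $\varepsilon(m-n)$ constraints.*

*Proof.* Apply Lemma 3.2, in which now $G=I$. The number of violated constraints is at most

$$2J\delta w\le8\cdot2^{-\ell}(\log_2n)(m-n)\le\varepsilon(m-n).\qquad∎$$

## 4. Rate of convergence

We now count the steps. Define

$$\tau(L):=\min\{2^{L+1}L^2,\ 4n\}^L.$$

**Lemma 4.1.** *Every chain returned by Algorithm 1 has at most $\tau(L)$ steps.*

*Proof.* Put $\nu_j:=\min\{r_j^2,n\}$, $T_0:=1$ and $T_j:=4\nu_jT_{j-1}$. We show by induction that a call at level $j$ returns at most $T_j$ steps. This is clear for $j=0$.

A call at level $j\ge1$ makes at most one further call at the same level, namely in Step 4. These calls form a single nested sequence. Each member that reaches Step 4 has $s_{j-1}<|F|\le s_j$ and removes more than $h_j$ elements from $F$. By (3), there are at most $r_j^2$ such members. Each also enlarges $S$, so there are at most $n$ of them.

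Apart from its inner call, such a member contributes one chain $\mathcal C_i$, at most one $1$-step, and at most one further chain of level $j-1$. The other chains computed in Step 2 are discarded. The last member of the sequence returns at most $T_{j-1}$ steps. The total is therefore at most

$$\nu_j(2T_{j-1}+1)+T_{j-1}\le T_j.$$

Finally, $4r_j^2=4^jL^2$ gives $T_L\le2^{L(L+1)}L^{2L}$, while $\nu_j\le n$ gives $T_L\le(4n)^L$. ∎

The next lemma removes Assumption 1.

**Lemma 4.2.** *Let $B^0$ be a feasible basis of an arbitrary problem (LIO). There are data $(\tilde b,\tilde c)$ for which the problem is solvable, Assumption 1 holds, $B^0$ is feasible, and the following hold for all bases $B,B'$:*

*(i) a constraint violated by $B$ in the original problem is violated by $B$ in the new problem;*

*(ii) if $B$ has a strictly smaller objective value than $B'$ in the original problem, the same is true in the new problem;*

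*(iii) if $B$ is optimal in the new problem, it is optimal in the original problem.*

*Proof.* There are finitely many bases. Their constraint values, objective values and multipliers are continuous in $(b,c)$, so strict inequalities persist nearby. This gives (i)–(iii) for all data close enough to $(b,c)$.

Consider the right-hand sides for which the point of $B^0$ strictly satisfies all constraints outside $B^0$. They form an open set whose closure contains $b$, since one may increase $b_i$ for $i\notin B^0$. The first part of Assumption 1 fails only on a finite union of proper subspaces, one for each dependent family of vectors $a_i$. Choose $\tilde b$ near $b$, in this open set and outside these subspaces. Different bases then have different points.

By duality, $-c$ lies in the cone generated by all the $a_i$. The same is true of $-\tilde c$ when

$$\tilde c=c-\sum_{i\in B^0}\eta_ia_i,\qquad\eta_i>0,$$

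so the new problem is solvable. These vectors $\tilde c$ form an open set whose closure contains $c$. Choose one near $c$ that takes different values at the finitely many points of the bases. ∎

From now on, Assumption 1 is not needed. We first state the dimension-free form of the Kalai–Kleitman theorem.

**Theorem 4.3.** *Let $B^0$ be a feasible basis of (LIO), let $k$ be an integer with $1\le k\le m$, and put $L:=\lceil\log_2(2m/k)\rceil$. There is a sequence of feasible bases from $B^0$ to an optimal basis such that $f_0$ never increases, each step exchanges at most $k$ indices, and the number of steps is at most*

$$(2^{L+1}L^2)^L.$$

*For $k=\lceil\varepsilon m\rceil$ with $0<\varepsilon\le1$, this is $(2/\varepsilon)^{O(\log(2/\varepsilon))}$, independently of $n$ and $m$.*

*Proof.* Pass to the data of Lemma 4.2 and run $\operatorname{Chain}(L,\emptyset,B^0,I)$ with $R=I$. By (8) and Lemma 4.1, the chain has the stated properties for the new problem. Parts (i)–(iii) of Lemma 4.2 transfer them to the original problem. ∎

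Consecutive points in Theorem 4.3 lie on a common face of dimension at most $k$. Thus the optimum is reached by a monotone polygonal path in the $\lceil\varepsilon m\rceil$-skeleton, with a number of segments bounded in terms of $\varepsilon$ alone.

We can now prove the main result.

**Theorem 4.4.** *Let $B^0$ be a feasible basis of (LIO), and let $0<\varepsilon\le1$. There is a pivot path $B^0,B^1,\dots,B^N$ such that*

*(i) $B^N$ is optimal and $f_0(x(B^{t+1}))\le f_0(x(B^t))$ for all $t<N$;*

*(ii) $|I^+(x(B^t))|\le\varepsilon(m-n)$ for all $t\le N$;*

*(iii) $N\le\Lambda(n,\varepsilon)$, where $\Lambda$ is given by (2).*

*For fixed $\varepsilon$ and $n\to\infty$, one has $N\le n^{(4+o(1))\log_2\log_2n}$, uniformly in $m$ and in the data.*

*Proof.* Pass to the data of Lemma 4.2 and take the path of Theorem 3.3. Parts (i) and (ii) follow. Each level of Algorithm 2 replaces one move by at most $\tau(L)$ moves, where $L$ is given by (5). Hence

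$$N\le\tau(L)^J.$$

Since $\ell\ge3$, we have $10\le L\le3\ell+1\le10\ell/3$. In particular $2^{L+1}L^2\le4^L$.

If $\ell\le\log_2n$, then $J\le2(\log_2n)/\ell$, and so

$$\log_2\big(\tau(L)^J\big)\le2L^2J\le\tfrac{400}{9}\,\ell\log_2n\le45\,\ell\log_2n.$$

If $\ell>\log_2n$, then $J=1$, and $N\le(4n)^L\le n^{3L}\le n^{10\ell}$. This proves (iii).

For fixed $\varepsilon$ and $n\to\infty$, we have

$$\ell\sim\log_2\log_2n,\qquad L\sim2\ell,\qquad J\sim\frac{\log_2n}{\ell},\qquad\log_2\tau(L)\le(1+o(1))L^2.$$

These relations give the last assertion. ∎

**Remark 2.** (i) A pivot may cross many hyperplanes, which is why the bound can be independent of $m$. A constraint violated on the segment between two consecutive points is violated at one of its ends. So no point of the polygonal path violates more than $2\varepsilon(m-n)$ constraints.

(ii) For a program in standard form with $r$ independent equations, $m-n=r$. Part (ii) of the theorem then says that at most $\varepsilon r$ basic variables are negative at any time.

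(iii) For $\varepsilon=1/m$ no constraint is violated, and (2) becomes $n^{O(\log m)}=m^{O(\log n)}$. Thus Theorem 4.4 recovers the bound of [11, 12] up to a constant factor in the exponent.

## 5. Arbitrary initial points

We now return to rule (1) and allow infeasible initial bases.

**Lemma 5.1.** *Let $B,B'$ be any two bases, with points $u,v$, and let $0<\varepsilon\le1$. They are joined by a pivot path of length at most $\Lambda(n,\varepsilon)+n$ on which every basis violates at most $\varepsilon(m-n)$ constraints of $I^-(u)\cap I^-(v)$.*

*Proof.* Form a new system as follows.

- Keep the constraints of $I^-(u)\cap I^-(v)$.
- If a constraint of $B\cup B'$ is violated at one of the two points, it is active at the other. Reverse each such inequality.
- Delete all remaining constraints.

The new system has at most $m$ constraints, and both $B$ and $B'$ are feasible bases of it. Take as objective the sum of the slacks of the constraints in $B'$. Its unique minimizer is $v$.

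Theorem 4.4 gives a path from $B$ to a basis whose point is $v$. By the Steinitz exchange lemma, at most $n$ further pivots lead to $B'$ without changing the point. ∎

**Theorem 5.2.** *Let $B^0$ be any basis of (LIO), feasible or not, and let $0<\varepsilon\le1$. There is a pivot path from $B^0$ to an optimal basis, of length at most*

$$\frac4\varepsilon\big(\Lambda(n,\varepsilon^2/8)+n\big),$$

*whose points $x^0,x^1,\dots$ satisfy*

$$|I^-(x^s)\setminus I^-(x^t)|\le\varepsilon(m-n)\qquad\text{for all }s<t.$$

*In particular, $|I^-(x^t)|\ge|I^-(x^s)|-\varepsilon(m-n)$ for all $s<t$.*

*Proof.* Put $M:=m-n$; we may suppose that $M>0$. Fix an optimal basis $B^*$. The path is built in stages, the first of which starts at $B^0$.

Let a stage start at a basis with point $y$. Follow the path to $B^*$ given by Lemma 5.1 with tolerance $\varepsilon^2/8$. Since $B^*$ is feasible, the point $x$ of every basis on this path satisfies

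$$|I^+(x)\setminus I^+(y)|\le\varepsilon^2M/8. \tag{9}$$

Start a new stage at the first basis, if any, whose point satisfies

$$|I^+(y)\setminus I^+(x)|>\varepsilon M/2. \tag{10}$$

That basis is counted as part of the new stage.

From the start of one stage to the start of the next, $|I^+|$ decreases by more than $\varepsilon M/2-\varepsilon^2M/8\ge3\varepsilon M/8$. Initially $|I^+|\le M$. Hence there are at most

$$1+\frac{8}{3\varepsilon}\le\frac4\varepsilon$$

stages, and the last one ends at $B^*$. This proves the bound on the length.

Let $s<t$, and let $y$ be the first point of the stage containing $x^s$. Inequality (10) fails at $x^s$. Summing (9) over the stages gives

$$|I^+(x^t)\setminus I^+(y)|\le\frac4\varepsilon\cdot\frac{\varepsilon^2M}{8}=\frac{\varepsilon M}{2}.$$

Therefore $I^-(x^s)\setminus I^-(x^t)=I^+(x^t)\setminus I^+(x^s)$ has at most $\varepsilon M$ elements. ∎

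The last statement shows that a polynomial bound with a polynomially small fraction of violations would already imply the polynomial Hirsch conjecture.

**Proposition 5.3.** *Suppose there are constants $\alpha\in(0,1)$ and $C$ with the following property. In every system of $m$ linear inequalities, any two feasible bases are joined by at most $m^C$ pivots through bases that violate at most $m^{1-\alpha}$ constraints. Then the graph of every pointed polyhedron has diameter bounded by a fixed polynomial in its number of facets.*

*Proof.* Work in the affine hull of the polyhedron, with $m\ge2$ facet inequalities. Repeat each inequality $t:=\lceil m^{1/\alpha}\rceil$ times. An infeasible point now violates at least $t>(tm)^{1-\alpha}$ constraints. Hence the paths given by the hypothesis contain only feasible bases.

Two feasible bases that differ in one index define equal or adjacent vertices. The diameter is therefore at most $(tm)^C$. ∎

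## 6. Conclusions

For linear programs, we have studied the counting rule (1) of quasi-strongly sub-feasible methods with a tolerance of $\varepsilon(m-n)$ constraints. For every fixed $\varepsilon>0$, pivot paths of length $n^{O(\log\log n)}$ lead from any basis to the optimum, whatever the number of constraints. From a feasible basis they can be chosen monotone in the objective. The proof alternates small working sets with a dimension-free version of the Kalai–Kleitman argument.

Two questions remain open. The first is whether the length can be made polynomial for fixed $\varepsilon$. The factor $\log\log n$ arises only because the violations incurred at the $J$ levels of Algorithm 2 are added in Lemma 3.2. The second is whether such paths can be computed in time comparable to their length. For the present construction, this would require a substitute for the exhaustive search in Step 3 of Algorithm 1.
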